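# Lower complexity bounds for a Dai–Liao-style hybrid conjugate gradient method under worst-case Wolfe steps and extension to deterministic methods with a narrow trust region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iDLHCG method of Yuan et al. generates directions with $\|d_k+\nabla f(x_k)\|\le\|\nabla f(x_k)\|/\nu$, where $\nu>1$. It converges linearly on uniformly convex functions under the standard Wolfe conditions. We study what remains of this guarantee when $f$ is only convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. We count the iterations needed to reach the objective gap $\varepsilon LR^2$, in the worst case over dimensions, functions and Wolfe steps. If the Armijo constant satisfies $\sigma_1\le0.1$, the count grows as $\varepsilon^{-\Theta(1/\sigma_1)}$ for every choice of the method's other parameters and of its free conjugate coefficient. If $\nu>3$ and $\sigma_1\le(1-3/\nu)/800$, the same order, with constants depending on $\nu$, holds for every deterministic first-order rule that obeys the above inequality. For $\nu\le3/2$ this obstruction disappears: we construct a rule that needs $O(1/\varepsilon)$ iterations, although with a very large constant.

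**KEYWORDS** conjugate gradient method, convex optimization, lower complexity bound, trust region property, Wolfe line search

**MSC CLASSIFICATION** 65K05, 90C25, 90C60

## 1 | INTRODUCTION

### 1.1 | Conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A line search method minimizes $f$ by setting $x_{k+1}=x_k+l_kd_k$. Write $\omega_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$, and let the iteration stop only when $\omega_k=0$. For $0<\sigma_1<\sigma_2<1$, the standard Wolfe conditions [2] on $l_k>0$ are

$$f(x_{k+1})\le f(x_k)+\sigma_1\omega_k^\top s_k,\qquad \omega_{k+1}^\top d_k\ge\sigma_2\omega_k^\top d_k.\tag{1}$$

We call $-\omega_k^\top s_k$ the *predicted decrease*.

Building on Dai and Liao [3] and on Wei, Yao and Liu [4], Yuan et al. [1] proposed the iDLHCG method. It takes $d_0=-\omega_0$ and

$$d_k=-\omega_k+\max\{0,\min\{\beta_k^{\rm idlhcg},\beta_k\}\}\,d_{k-1},\tag{2}$$

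where $\beta_k$ is an arbitrary coefficient and

$$\beta_k^{\rm idlhcg}=\frac{\|\omega_k\|^2-\max\left\{\frac{\|\omega_k\|}{\|d_{k-1}\|}\omega_k^\top d_{k-1},\frac{\|\omega_k\|}{\|\omega_{k-1}\|}\omega_k^\top\omega_{k-1},0\right\}-t\max\{0,\omega_k^\top s_{k-1}\}}{\nu\|\omega_k\|\|d_{k-1}\|+\max\{0,\omega_k^\top d_{k-1}\}}.\tag{3}$$

Here $t\ge0$ and $\nu>1$, and the denominator is the expanded form of the one in [1]. These directions satisfy

$$\|d_k+\omega_k\|\le\|\omega_k\|/\nu,\tag{4}$$

which implies both the sufficient descent and the trust region properties.

Two results are deduced in [1] for every sequence of steps satisfying (1). If the level set is bounded and the gradient is Lipschitz continuous, then $\liminf\|\omega_k\|=0$. If $f$ is also twice continuously differentiable and uniformly convex, the convergence is linear. The second estimate becomes vacuous as the modulus of convexity tends to zero.

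### 1.2 | Convergence rates on convex functions

We work with the following class.

**Assumption 1.** The function $f$ is convex, its gradient is $L$-Lipschitz on $\mathbb R^n$, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

For a given method, consider the first index $k$ with $f(x_k)-f(x^*)\le\varepsilon LR^2$. Let $N(\varepsilon)$ be the supremum of this index over all $n$, all $(f,x_0,L,R)$ satisfying Assumption 1, and all steps satisfying (1).

A *$\nu$-method* is a deterministic rule that computes a direction satisfying (4) from the data $(x_i,f(x_i),\omega_i)_{i\le k}$. It may use unlimited memory and may know $L,R,\varepsilon,\sigma_1,\sigma_2$. The line search is a black box that returns some step satisfying (1).

The gradient method with step $1/L$ needs $O(1/\varepsilon)$ iterations [5]. Steepest descent with backtracking converges on convex functions that have a minimizer, without bounded level sets [6]. For Wolfe steps, Zoutendijk's estimate [7] gives an $O(1/k)$ rate, but its constant involves the diameter of the level set, which $R$ does not control.

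Condition (4) is also the usual model of relative gradient error. De Klerk et al. [8] treated exact line search on strongly convex functions. Vernimmen and Glineur [9] treated constant steps on convex functions, and Vasin and Gasnikov [10] studied lower bounds. In that model an adversary chooses the deviation $d_k+\omega_k$. Here the method chooses it to its own advantage.

The closest negative results known to us concern individual methods. Bolte and Pauwels [11] showed that steepest descent iterates with exact line search need not converge on a smooth convex function. Asl and Overton [12] showed that Wolfe steps can trap the gradient method in a nonsmooth valley. Ding et al. [13] proved a gradient-norm lower bound for BFGS with Wolfe steps.

### 1.3 | Motivation and main contributions

Three questions arise from [1]. (i) Which rate in terms of $L$ and $R$ survives without uniform convexity? (ii) Can a good choice of the free coefficient $\beta_k$ give the classical order $1/\varepsilon$? (iii) If not, can another direction satisfying (4) do so? We obtain the following answers.

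- For $\sigma_1\le0.1$, the complexity exponent of the iDLHCG method lies between $1/(4\sigma_1)$ and $1+2\sqrt2/\sigma_1$. For each small $\varepsilon$, one function gives the lower bound for all $\nu$, $t$ and $\{\beta_k\}$ (Theorems 1 and 2).
- For $\nu>3$ and $\sigma_1\le(1-3/\nu)/800$, every $\nu$-method has an exponent of order $1/\sigma_1$, with constants depending on $\nu$ (Theorems 1 and 3). No deterministic three-term or quasi-Newton correction that preserves (4) avoids this.
- For $\nu\le3/2$, some $\nu$-method has $N(\varepsilon)=O(1/\varepsilon)$ for all Wolfe constants (Theorem 4). Hence a restriction on $\nu$ in Theorem 3 is necessary.

Our examples have bounded level sets, as assumed in [1], and their dimension grows logarithmically in $1/\varepsilon$. In each, long steps first carry the iterates far from the starting point. Short steps then keep them in a shallow valley.

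Four ideas are borrowed: the zigzag of [12], the resisting oracle of Nemirovski and Yudin [14], smooth convex interpolation [15], and the perceptron estimate [16].

Section 2 treats the iDLHCG method, Section 3 the case $\nu>3$, and Section 4 the case $\nu\le3/2$. Section 5 lists what remains open.

## 2 | THE HYBRID CG METHOD

### 2.1 | Basic properties

**Lemma 1.** *Let $\chi_k=\cos\angle(\omega_k,d_{k-1})$ and $\chi_k'=\cos\angle(\omega_k,\omega_{k-1})$. The direction (2) has the form*

$$d_k=-\omega_k+b_k\|\omega_k\|\frac{d_{k-1}}{\|d_{k-1}\|},\qquad0\le b_k\le\frac{1-\max\{\chi_k,\chi_k',0\}}{\nu+\max\{\chi_k,0\}}<1.\tag{5}$$

*In particular, $d_k=-\omega_k$ if $\omega_k$ is a positive multiple of $\omega_{k-1}$. In all cases $\angle(d_k,-\omega_k)\le\pi/4$.*

*Proof.* Dropping the term containing $t$ from (3) gives (5). The tangent of the angle equals $b_k\sqrt{1-\chi_k^2}/(1-b_k\chi_k)$. This is at most $b_k$ if $\chi_k\le0$, and at most $(1-\chi_k)/(\nu+\chi_k^2)$ otherwise. □

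The examples are built from a finite family of affine functions, called *pieces*, that includes the zero function. Given $L_0>0$, a piece $h$ *dominates* at $x$ if

$$h(x)\ge h'(x)+\frac{\|\nabla h-\nabla h'\|^2}{2L_0}\quad\text{for every piece }h'.\tag{6}$$

The next lemma is a form of the interpolation theorem in [15].

**Lemma 2.** *Suppose that the zero function dominates at $0$, and let $\mathcal B$ be a closed ball centered at $0$. There is a convex function $f$ with bounded level sets, an $(L_0+1)$-Lipschitz gradient and $\min f=f(0)=0$, such that $f(x)=h(x)$ and $\nabla f(x)=\nabla h$ whenever $h$ dominates at $x\in\mathcal B$.*

*Proof.* List the pieces as $h_j$, with gradients $g_j$. Maximizing over probability vectors $\pi$, set

$$F(x)=\max_\pi\Big\{\sum_j\pi_jh_j(x)+\frac1{2L_0}\Big(\sum_j\pi_j\|g_j\|^2-\Big\|\sum_j\pi_jg_j\Big\|^2\Big)\Big\}.$$

Maximize first with $g=\sum_j\pi_jg_j$ fixed. This shows that $F$ is the conjugate of the sum of a polyhedral convex function and $\|g\|^2/(2L_0)$. Thus $F$ is convex and has an $L_0$-Lipschitz gradient. Clearly $F\ge h_j$ for all $j$.

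The inner parenthesis is a variance, so it is at most $\sum_j\pi_j\|g_j-\nabla h\|^2$. If $h$ dominates at $x$, it follows that $F(x)=h(x)$. Since $F\ge h$, also $\nabla F(x)=\nabla h$. Take $f=F+\frac12\operatorname{dist}^2(\cdot,\mathcal B)$. □

**Remark 1.** In each example, every nonzero piece has a *level* $j$ and a gradient of norm at most $Cq^j$, where $0<q<1$. The zero function has level $\infty$. If $L_0=2C^2/\delta$, then the inequality in (6) holds for pieces of levels $i$ and $j$ as soon as

$$h(x)-h'(x)\ge\delta q^{\min\{i,j\}}.\tag{7}$$

### 2.2 | Convergence rate analysis

Put $\Delta_k=f(x_k)-f(x^*)$ and $R_k=\|x_k-x^*\|$.

**Theorem 1.** *Suppose that a method always satisfies $\cos\angle(d_k,-\omega_k)\ge\kappa>0$, and let $c=\sigma_1(1-\sigma_2)\kappa^2$. Then*

$$N(\varepsilon)\le\big\lceil c^{-1}\varepsilon^{-1-2/(\sigma_1\kappa)}\big\rceil.$$

*One may take $\kappa=1/\sqrt2$ for the iDLHCG method and $\kappa=\sqrt{1-\nu^{-2}}$ for any $\nu$-method.*

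*Proof.* Conditions (1) and Assumption 1 give

$$\Delta_k-\Delta_{k+1}\ge\sigma_1\kappa\|\omega_k\|\|s_k\|,\qquad L\|s_k\|\ge(1-\sigma_2)\kappa\|\omega_k\|,\qquad\Delta_k\le\|\omega_k\|R_k.$$

With $P=1/(\sigma_1\kappa)$, we obtain

$$\Delta_k-\Delta_{k+1}\ge\frac{c\Delta_k^2}{LR_k^2},\qquad R_{k+1}\le R_k\Big[1+P\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\Big].\tag{8}$$

Let $\varepsilon_k=\Delta_k/(LR^2)\le1$, and consider indices with $\varepsilon_k>0$. Since $1+P(1-a)\le a^{-P}$ for $0<a\le1$, the second inequality in (8) yields $R_k\le R\varepsilon_k^{-P}$. The first then gives $\varepsilon_k-\varepsilon_{k+1}\ge c\varepsilon_k^{2+2P}$. By convexity of $a\mapsto a^{-1-2P}$, each step increases $\varepsilon_k^{-1-2P}$ by at least $c$. This proves the bound. The two values of $\kappa$ come from Lemma 1 and (4). □

### 2.3 | Lower bound analysis

Let $\sigma_1\le0.1$, and set

$$q=1-4.1\sigma_1,\qquad\Lambda=\frac1{\sigma_2},\qquad\delta=\frac{\sigma_1}{10(11+\Lambda)}<10^{-3}.$$

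Take $K$ so large that $w=(q/3)^K\le\delta$. Let $e_0,\dots,e_{K+2}$ be an orthonormal basis of $\mathbb R^{K+3}$, and let $r=\sqrt3$. For $0\le j\le K$, define

$$D_j=r^j(re_{j+1}-e_j),\qquad\phi_j(x)=-3^{-j}D_j^\top x,\qquad\xi(x)=6r^{-K}e_{K+2}^\top x.$$

Put $\psi_j=\phi_j$ for $j<K$, and $\psi_K=\phi_K+\xi$. The nonzero pieces, with the subscript as level, are

$$h_j=q^j(\psi_j-9\delta),\qquad\tilde h_j=h_j+\Lambda q^j(\psi_j-1+\delta),\qquad h_K^-=h_K-2q^K(\xi+4\delta).$$

Remark 1 applies with $C=7(1+\Lambda)$. The resulting $L_0$ exceeds $36$ and does not depend on $K$. By (7), the zero function dominates at $0$.

All iterates will have the form $x=e_0+\sum_{i=0}^K\lambda_iD_i+\frac16\xi r^Ke_{K+2}$. With $\lambda_{-1}=1$ and $\lambda_{K+1}=0$, such a point satisfies

$$\phi_i(x)=\lambda_{i-1}-4\lambda_i+3\lambda_{i+1}.\tag{9}$$

We say that it is *of stage $j$* if $\lambda_i\in[1,1+2\delta]$ for $i<j$ and one of the following holds:

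- $j<K$, $\lambda_j\in[0,\delta]$, $\lambda_i=0$ for $i>j$, and $\xi=0$;
- $j=K$, $\lambda_K\in[0,1/8]$, and $|\xi|\le1$.

At a point of stage $j$, (9) gives $\psi_i\le8\delta$ for $i\ne j$. Every piece of finite level $i\ne j$ is therefore at most $-\delta q^i$. Consequently, to show that a piece of level $j$ with value at least $q^j/4$ dominates there, it suffices to compare it with the other pieces of level $j$.

Let $f$ be given by Lemma 2 for a ball containing the points of all stages, and let $x_0=e_0$.

**Lemma 3.** *For any $\nu>1$, $t\ge0$ and $\{\beta_k\}$, the iDLHCG method admits Wolfe steps leading to a point $x_{2K+1}$ of stage $K$ with*

$$\lambda_K\le\delta/17,\qquad-3\delta\le\xi\le0,\qquad\psi_K=1-2\delta.$$

*At this point $h_K$ dominates, and $d_{2K+1}=-\omega_{2K+1}$.*

*Proof.* We show by induction that $x_{2j}$ is of stage $j$ with $\lambda_{j-1}=1$ and $\lambda_j=\xi=0$, and that $d_{2j-1}$ is a positive multiple of $D_{j-1}$ when $j\ge1$. This holds for $j=0$. At such a point $\psi_j=1$, so $\tilde h_j$ dominates by (7).

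*The short step.* Let $b=b_{2j}\in[0,1]$, with $b=0$ when $j=0$. By (5), a step along $d_{2j}$ equals

$$\mu(D_j+\sqrt3\,bD_{j-1})\quad(j<K),\qquad\mu(D_K-6r^Ke_{K+2}+\sqrt{30}\,bD_{K-1})\quad(j=K).$$

Choose $\mu$ so that $\psi_j$ falls to $1-2\delta$. For $j<K$, this means $\mu=2\delta/(4-\sqrt3b)\le\delta$. For $j=K$, it means $\mu=2\delta/(40-\sqrt{30}b)\le\delta/17$, and then $\xi=-36\mu\ge-3\delta$. In both cases $\lambda_{j-1}$ increases by at most $2\delta$. Thus $x_{2j+1}$ is of stage $j$, and $h_j$ dominates there by (7).

The predicted decrease is $2(1+\Lambda)\delta q^j$, and the actual decrease is $(2+\Lambda)\delta q^j$. Moreover, $\omega_{2j+1}=\omega_{2j}/(1+\Lambda)$. Hence (1) holds, and Lemma 1 forces $d_{2j+1}=-\omega_{2j+1}$. For $j=K$, this is the assertion.

*The long step.* For $j<K$, the direction $d_{2j+1}$ is a positive multiple of $D_j$. Move until $\lambda_j=1$. The new point has the required form, and $\tilde h_{j+1}$ dominates there. The predicted decrease is at most $4q^j$, while the actual decrease is

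$$q^j\big[1-11\delta-q(1-9\delta+\Lambda\delta)\big]\ge q^j\big[1-q-(11+\Lambda)\delta\big]=4\sigma_1q^j.$$

The second condition in (1) holds because $\nabla\psi_{j+1}^\top D_j=1>0$. □

**Lemma 4.** *The run in Lemma 3 can be continued with Wolfe steps so that $f(x_k)\ge q^K/4$ for all $k\le1/w$.*

*Proof.* Put $\zeta=\xi+4\delta$, so that

$$h_K=q^K(\phi_K+\zeta-13\delta),\qquad h_K^-=q^K(\phi_K-\zeta-13\delta).$$

We maintain the following properties. The point $x_k$ is of stage $K$, it has $|\zeta|\ge w$, and the larger of $h_K,h_K^-$ dominates there. The direction $d_k$ lies in the span of $D_K$ and $e_{K+2}$ and points toward the hyperplane $\zeta=0$. The ratio $p$ of its component along $D_K/\|D_K\|$ to the absolute value of its other component lies in $[1/3,1/2]$. At $k=2K+1$, these properties hold with $p=1/3$ and $\zeta\in[\delta,4\delta]$.

Move across the hyperplane until $|\zeta|=w$, and let $H=|\zeta(x_k)|+w$. Then $\lambda_K$ increases by $pH/12$, and $\phi_K$ decreases by $pH/3$. After the first crossing $\lambda_K\le\delta$, and each later crossing adds at most $w/12$. Thus $\lambda_K\le1/8$ during the first $1+\lfloor1/w\rfloor$ crossings, and

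$$\max\{h_K,h_K^-\}\ge q^K(1/2-13\delta)\ge q^K/4.$$

This maximum decreases at each crossing. Hence $\psi_K\le1-2\delta$ and $\tilde h_K\le h_K-\delta q^K$ throughout. At the new point,

$$|h_K-h_K^-|=2q^{2K}3^{-K},\qquad\|\nabla h_K-\nabla h_K^-\|^2=144q^{2K}3^{-K}.$$

Since $L_0\ge36$, the larger piece dominates.

The predicted decrease is $q^KH(1+p/3)$, and the actual decrease is at least $q^KpH/3$. Their ratio is at least $p/(3+p)\ge1/10\ge\sigma_1$. The newly dominating piece increases along the step by $q^KH(1-p/3)>0$. So (1) holds.

It remains to check the next direction. After reflecting the second axis if necessary,

$$-\frac{\omega_{k+1}}{\|\omega_{k+1}\|}=\frac{(1,3)}{\sqrt{10}},\qquad\frac{d_k}{\|d_k\|}=\frac{(p,-1)}{\sqrt{1+p^2}}.$$

Thus $\chi_{k+1}=(3-p)/\sqrt{10(1+p^2)}\ge1/\sqrt2$, and (5) gives $b_{k+1}\le3-2\sqrt2<1/(4\sqrt2)$. Write $d_{k+1}/\|\omega_{k+1}\|=(A,B)$. Then $A>0$, $B\le3A$, and

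$$B-2A=\frac1{\sqrt{10}}-b_{k+1}\frac{1+2p}{\sqrt{1+p^2}}\ge\frac1{\sqrt{10}}-\frac{4b_{k+1}}{\sqrt5}>0.$$

The new ratio $A/B$ lies in $[1/3,1/2]$, which completes the induction. □

**Theorem 2.** *Let $\sigma_1\le0.1$ and*

$$\gamma=1+\frac{\ln3}{-\ln(1-4.1\sigma_1)}>\frac1{4\sigma_1}.$$

*There is $c_1=c_1(\sigma_1,\sigma_2)>0$ such that, for every sufficiently small $\varepsilon$, one instance of Assumption 1 has the following property. For all $\nu>1$, $t\ge0$ and $\{\beta_k\}$, some Wolfe steps make the iDLHCG method take at least $c_1\varepsilon^{-\gamma}$ iterations to reach the gap $\varepsilon LR^2$. The instance has bounded level sets and dimension $O(\sigma_1^{-1}\ln(1/\varepsilon))$.*

*Proof.* Take $R=1$, $L=L_0+1$, and the largest $K$ with $q^K>4L\varepsilon$. By Lemma 4, the number of iterations exceeds

$$(3/q)^K=(q^K)^{-\gamma}\ge(4L\varepsilon/q)^{-\gamma}.$$

Finally, $\ln(1/q)\le(1-q)/q$ gives $\gamma\ge1-\ln3+\ln3/(4.1\sigma_1)>1/(4\sigma_1)$. □

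**Remark 2.** For the value $\sigma_1=0.1$ reported in the experiments of [1], we have $\gamma>3$. For $\sigma_1=10^{-4}$, we have $\gamma>2600$.

Some restriction on $\sigma_1$ is necessary. If $\sigma_1\ge1/2$ and $\beta_k=0$, then $R_{k+1}^2\le R_k^2-2l_k\Delta_k+l_k\Delta_k/\sigma_1\le R_k^2$, and (8) gives $N(\varepsilon)=O(1/\varepsilon)$.

## 3 | METHODS WITH A NARROW TRUST REGION

### 3.1 | Construction framework and properties

A general $\nu$-method cannot be forced to restart. It can also aim at a supporting hyperplane found earlier, which limits the step length. We therefore place the iterates on a cone and give each gradient a large component in a new direction.

Let $\nu>3$ and $\eta=(1-3/\nu)/8\in(0,1/8)$. Fix a unit vector $e$, and write

$$y(x)=x-(e^\top x)e,\qquad\rho(x)=\|y(x)\|,\qquad z(x)=e^\top x/\sqrt2,$$

$$\mathcal S=\{x\ne0:\ z(x)=(1-\eta)\rho(x)\}.$$

**Lemma 5.** *Let $x\in\mathcal S$ and $a=y(x)/\rho(x)$, and let $u$ be a unit vector orthogonal to $e$ and $x$. Define $\Phi(x')=(a-\sqrt3u)^\top x'-z(x')$. Suppose that $\|d+\nabla\Phi\|\le\|\nabla\Phi\|/\nu$. Then the ray from $x$ along $d$ contains a point $x^+\in\mathcal S$ such that:*

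*(i) $\rho(x^+)\ge(1+\eta)\rho(x)$;*

*(ii) $\Phi(x)-24\rho(x)\le\Phi(x^+)\le-\eta\rho(x^+)$;*

*(iii) if $\Psi(x')=g^\top x'-z(x')$, where $\|g\|=2$, $g\perp e$, $g\perp u$ and $\Psi(x)\le0$, then $\Psi(x^+)\le-\eta\rho(x^+)$.*

*Proof.* By scaling, assume $\rho(x)=1$. Since $\|\nabla\Phi\|=3/\sqrt2$, we can write

$$d=-a+\sqrt3u+\frac e{\sqrt2}+v,\qquad\frac3{\sqrt2}\|v\|\le\frac32-12\eta.\tag{10}$$

The function $F(\lambda)=(1-\eta)\rho(x+\lambda d)-z(x+\lambda d)$ differs from

$$(1-\eta)\Big(\sqrt{(1-\lambda)^2+3\lambda^2}-1\Big)-\frac\lambda2$$

by at most $\lambda(\|y(v)\|+|z(v)|)\le\sqrt3\lambda/2$. Using $1-\eta\ge7/8$, we get $F(1/4)<-0.02$ and $F(4)>0.2$. Choose a zero $\lambda\in(1/4,4)$, and set $x^+=x+\lambda d$.

(i) By (10), $4\eta\le z(d)\le1$. Since $\rho(x^+)=1+\lambda z(d)/(1-\eta)$,

$$1+\eta\le\rho(x^+)\le1+8\lambda/7.\tag{11}$$

(ii) We have $\Phi(x)=\eta$ and $3\le-\Phi(d)\le6$. Both bounds follow from (11), because $\lambda<4$ and $\eta-3\lambda\le-\eta(1+8\lambda/7)$.

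(iii) Suppose first that $\lambda\le1$. Since $\|\nabla\Psi\|=3/\sqrt2$, (10) gives

$$\Psi(x+d)=\Psi(v)-\tfrac32+\eta\le-11\eta.$$

By linearity, $\Psi(x^+)\le-11\eta\lambda$. This is at most $-\eta\rho(x^+)$ by (11).

Now let $\lambda>1$. Put $U=u^\top x^+$, $W=\|y(x^+)-Uu\|$ and $Z=z(x^+)\le2\lambda$. Let $v'$ be the component of $v$ orthogonal to $e$ and $u$. Then $W\le\lambda-1+\lambda\|v'\|$. The Cauchy–Schwarz inequality and (10) yield

$$\sqrt3U-W-Z\ge\tfrac32\lambda-\lambda\big(\sqrt3|u^\top v|+\|v'\|+|z(v)|\big)\ge12\eta\lambda\ge6\eta Z.$$

If $W>(1/2-\eta)Z$, then $\sqrt3U>(3/2+5\eta)Z$, and so

$$\rho(x^+)^2=U^2+W^2>(1+4\eta)Z^2\ge\frac{Z^2}{(1-\eta)^2}.$$

This contradicts $x^+\in\mathcal S$. Hence $\Psi(x^+)\le2W-Z\le-2\eta Z\le-\eta\rho(x^+)$. □

### 3.2 | Lower bound analysis

**Theorem 3.** *Let $\nu>3$, $\eta=(1-3/\nu)/8$ and $\sigma_1\le\eta/100$. There is $c_2=c_2(\nu,\sigma_1)>0$ such that every $\nu$-method satisfies*

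$$N(\varepsilon)\ge c_2\,\varepsilon^{-1-\eta^2/(40\sigma_1)}$$

*for all sufficiently small $\varepsilon$. Instances with bounded level sets and dimension $O(\sigma_1^{-1}\ln(1/\varepsilon))$ suffice.*

*Proof.* Set

$$q=1-\frac{48\sigma_1}\eta\ge0.52,\qquad\delta=\frac{1-q}2,\qquad L_0=\frac{50}{\eta^2\delta},\qquad L=L_0+1,\qquad R=2.$$

Let $K$ be the largest integer with $q^K>4L\varepsilon$. Put $n=2K+4$ and $w=q^K(1+\eta)^{-2K}$. We first supply values and gradients to the method, and then show that they come from one function.

*Step 1: the long steps.* Start at $x_0\in\mathcal S$ with $\rho(x_0)=1$, so that $\|x_0\|\le2$. Given $x_k\in\mathcal S$ with $k\le K$, choose a unit vector $u_k$ orthogonal to $e,x_0,\dots,x_k,u_0,\dots,u_{k-1}$. Let $\Phi_k$ be the function of Lemma 5 for $x_k$ and $u_k$. Put

$$\rho_k=\rho(x_k),\qquad\phi_k=\Phi_k/(\eta\rho_k),$$

so that $\phi_k(x_k)=1$.

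For $k<K$, report the value and gradient of $h_k=q^k(\phi_k-\frac12)$ at $x_k$. By (4), a positive multiple of the returned direction satisfies the hypothesis of Lemma 5. Let $x_{k+1}$ be the point supplied by that lemma. Induction gives

$$\rho_{k+1}\ge(1+\eta)\rho_k,\qquad\Phi_i(x_k)\le-\eta\rho_k\quad(i<k).\tag{12}$$

For $i>k$ we have $u_i\perp x_k$, so $\Phi_i(x_k)\le\rho_k-z(x_k)=\eta\rho_k$. Thus

$$\phi_i(x_k)<1\quad(i>k).\tag{13}$$

By Lemma 5(ii), the predicted decrease is at most $24q^k/\eta$. The reported value falls by $(1-q)q^k/2=24\sigma_1q^k/\eta$. By (13), $\nabla\phi_{k+1}^\top s_k>0$. Hence the reported data satisfy (1).

*Step 2: the valley.* Choose a unit vector $u$ orthogonal to $e$ and to all $x_i,u_i$ with $i\le K$. Let $G=\|\nabla\phi_K\|=3/(\sqrt2\eta\rho_K)$ and $\xi(x)=\sqrt3Gu^\top x$. The two pieces of level $K$ are

$$h_K=q^K(\phi_K+\xi-\tfrac12),\qquad h_K^-=q^K(\phi_K-\xi-2w-\tfrac12).$$

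Since $\xi$ vanishes at $x_0,\dots,x_K$, the verification of the last long step is unaffected.

From $x_K$ on, let the iterates alternate between the hyperplanes $\xi=0$ and $\xi=-2w$. Report $h_K$ on the first and $h_K^-$ on the second. In both cases the reported value is $q^K(\phi_K-\frac12)$.

Let $A$ be the component of $d_k/\|\omega_k\|$ along $-\nabla\phi_K/G$. Let $B$ be its component along the unit normal pointing to the other hyperplane. By (4), the pair $(A,B)$ lies within $1/3$ of $(1/2,\sqrt3/2)$. Therefore

$$A\ge\tfrac16,\qquad A+\sqrt3B\le\tfrac83,\qquad\s3B-A\ge\tfrac13,\qquad\sqrt3B\ge\tfrac89,$$

where $\s3$ stands for $\sqrt3$.

The last inequality and $\|d_k\|\le\frac43\|\omega_k\|$ show that the other hyperplane is reached by a step of length at most $3w/G$. The ratio of actual to predicted decrease is $A/(A+\sqrt3B)\ge1/16\ge\sigma_1$. The third inequality gives $\omega_{k+1}^\top d_k>0$. Thus (1) holds.

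During the first $\lfloor1/(12w)\rfloor$ of these steps, the iterates stay within $1/(4G)$ of $x_K$. At these iterates $\phi_K\ge3/4$. Each $\Phi_i$ changes by at most $\eta\rho_K/4$, so (12) gives $\Phi_i\le0$ for $i<K$.

*Step 3: interpolation.* Remark 1 applies with $C=5/\eta$, and the zero function dominates at $0$.

At $x_k$ with $k<K$, we have $h_k=q^k/2$. The pieces of level $i<k$ are at most $-q^i/2$ by (12). Those of higher level are at most $q^{k+1}/2$ by (13). Hence $h_k$ dominates.

At a valley iterate, the reported piece is at least $q^K/4$, and the pieces of level $i<K$ are at most $-q^i/2$. The two pieces of level $K$ differ by $2wq^K$, while

$$\frac{\|\nabla h_K-\nabla h_K^-\|^2}{2L_0}=\frac{27q^{2K}}{\eta^2\rho_K^2L_0}\le2wq^K.$$

So the reported piece dominates there too.

Lemma 2, applied to a ball containing all these iterates, gives a function that reproduces the reported data. The method is deterministic, so we have constructed one of its runs on this function. Along this run, $f(x_k)\ge q^K/4>\varepsilon LR^2$ for all $k\le1/(12w)$.

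Finally, $2\ln(1+\eta)\ge15\eta/8$ and $\ln(1/q)\le66\sigma_1/\eta$. Consequently,

$$1/w\ge(q^K)^{-1-\eta^2/(40\sigma_1)}.$$

Together with $q^K\le4L\varepsilon/q$, this proves the theorem. □

**Remark 3.** The construction always has $x^*=0$ and $f(x^*)=0$, so the bound holds even if the method is told a minimizer and the optimal value. Since (1) does not depend on the length of $d_k$, condition (4) may also be replaced by $\angle(d_k,-\omega_k)\le\arcsin(1/\nu)$.

## 4 | A METHOD WITH A WIDE TRUST REGION

### 4.1 | Algorithm framework and properties

It suffices to treat $\nu=3/2$. The method below first collects a bounded number of supporting hyperplanes. It then aims at them to prevent long steps.

---

**Algorithm 1**

**Initiate** $x_0$, $I=\emptyset$, $v=0$, $J=5000$, $\theta=\arcsin(2/3)$ and $\kappa=\cos\theta=\sqrt5/3$.

**For** $k=0,1,\dots$, while $\omega_k\ne0$, set $m_k=-\omega_k/\|\omega_k\|$ and carry out the first case that applies.

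1. If $|I|<J$ and $m_k^\top v\le\frac5{12}\|v\|$, store $k$ in $I$, add $m_k$ to $v$, and set $\bar d=m_k$.
2. If $|I|<J$, obtain $\bar d$ by rotating $m_k$ toward $v$ through the angle $\min\{\theta,\angle(m_k,v)\}$.
3. If $|I|=J$, look for $i\in I$ and $y\ne x_k$ with
$$\|y-x_0\|\le\|x_k-x_0\|,\quad m_k^\top(y-x_k)\ge\kappa\|y-x_k\|,\quad m_i^\top(y-x_i)<0.\tag{14}$$
If there is such a pair, select one by any fixed rule and set $\bar d=y-x_k$. Otherwise set $\bar d=m_k$.

Let $d_k$ be the orthogonal projection of $-\omega_k$ onto the span of $\bar d$, and take a step satisfying (1).

---

In every case $\angle(\bar d,m_k)\le\theta$, so (4) holds with $\nu=3/2$.

**Lemma 6.** *Under Assumption 1, Algorithm 1 satisfies $R_k\le C_0R$ for all $k$, where $C_0$ depends only on $\sigma_1$.*

*Proof.* Translate so that $x_0=0$. Put $M=1+1/(\sigma_1\kappa)$. Convexity, the decrease of $f(x_k)$, and (8) give

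$$m_k^\top(x^*-x_k)\ge0,\qquad m_i^\top(x_k-x_i)\ge0\quad(i\le k),\qquad R_{k+1}\le MR_k.\tag{15}$$

*While $|I|<J$.* Let $\alpha=\arccos(5/12)$. Since $\cos2\alpha=-47/72>-2/3$, we have $2\alpha-\theta<\pi/2$. Set $c_0=\cos(2\alpha-\theta)>0$.

Suppose that $i$ is stored and that case 2 applies at $i+1,\dots,k$. The directions at these indices lie in the convex cone of half-angle $\alpha-\theta$ about $v$. So does $x_k-x_{i+1}$. As $\angle(m_k,v)<\alpha$, (15) yields

$$c_0\|x_k-x_{i+1}\|\le m_k^\top(x_k-x_{i+1})\le m_k^\top(x^*-x_{i+1})\le R_{i+1}.$$

Hence $R_k\le(1+1/c_0)M^2R_i$ up to and including the next stored index, if there is one. The index $0$ is stored. Therefore

$$\|x_k\|\le H:=R+\big[(1+1/c_0)M^2\big]^JR$$

up to and including the $J$th stored index. If fewer than $J$ indices are ever stored, this bound holds for all $k$.

*Once $|I|=J$.* Each update increases $\|v\|^2$ by at most $\frac56\|v\|+1$. For $V\ge42$, we have $V^2+\frac56V+1\le(V+\frac37)^2$. Induction gives $\|v\|\le42+\frac37|I|$, so that

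$$\Big\|\frac1J\sum_{i\in I}m_i\Big\|\le\frac7{16}.\tag{16}$$

We claim that (14) is solvable whenever $\|x_k\|>1000H$. Let

$$\hat x=x_k/\|x_k\|,\qquad\zeta=m_k^\top\hat x,\qquad p=m_k+\kappa\hat x\ne0.$$

By (15), $-1\le\zeta\le10^{-3}$. Every unit vector $\hat y$ satisfies $\|\hat y-\hat x\|\le\frac12(1+\|\hat y-\hat x\|^2)=\frac32-\hat x^\top\hat y$. Therefore

$$m_k^\top(\hat y-\hat x)-\kappa\|\hat y-\hat x\|\ge p^\top\hat y-\zeta-\tfrac32\kappa.$$

Furthermore,

$$(\zeta+\tfrac32\kappa)^2-(1-0.44^2)\|p\|^2=\zeta^2+1.3872\kappa\zeta-0.0044<0,$$

because this convex quadratic is negative at both $-1$ and $10^{-3}$. It follows that $y=\|x_k\|\hat y$ satisfies the first two conditions in (14) whenever $\angle(\hat y,p)\le\arcsin0.44$.

By (16), some $i\in I$ has $m_i^\top p\le\frac7{16}\|p\|$. Rotate $p/\|p\|$ away from $m_i$ through the angle $\arcsin0.44$, stopping earlier if $-m_i$ is reached. The resulting vector $\hat y$ has $\angle(\hat y,m_i)\ge\pi/2+0.0025$. Thus

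$$m_i^\top(y-x_i)\le-0.002\|x_k\|+H<0.$$

By (15), this also shows that $y\ne x_k$. The claim is proved.

When (14) is solvable, the second inequality in (15) forces $x_{k+1}$ to lie between $x_k$ and $y$. In that case $\|x_{k+1}\|\le\|x_k\|$. The norm can therefore increase only from a point with $\|x_k\|\le1000H$, and then $\|x_{k+1}\|\le R+M(1000H+R)$. This proves the lemma. □

### 4.2 | Convergence rate analysis

**Theorem 4.** *Let $1<\nu\le3/2$ and $0<\sigma_1<\sigma_2<1$. Algorithm 1 is a $\nu$-method. Under Assumption 1 and any Wolfe steps, it satisfies*

$$f(x_k)-f(x^*)\le\frac{9C_0^2}{5\sigma_1(1-\sigma_2)}\cdot\frac{LR^2}k,\qquad k\ge1,$$

*where $C_0$ depends only on $\sigma_1$. In particular, $N(\varepsilon)=O(1/\varepsilon)$.*

*Proof.* Let $c=\frac59\sigma_1(1-\sigma_2)$. As long as the gaps are positive, (8) and Lemma 6 give

$$\frac1{\Delta_{k+1}}\ge\frac1{\Delta_k}+\frac c{C_0^2LR^2}.$$

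Summing over $k$ proves the result. □

**Remark 4.** The constant $C_0$ is enormous, so Algorithm 1 settles only a question of exponents. For $\nu=1.2$ and $\sigma_1=0.1$, the values reported in [1], it has $N(\varepsilon)=O(\varepsilon^{-1})$. Every version of the iDLHCG method then has $N(\varepsilon)=\Omega(\varepsilon^{-3})$.

## 5 | CONCLUSIONS

For $\sigma_1\le0.1$ and arbitrary Wolfe steps, the results of [1] cannot be extended to a dimension-free rate $O(LR^2/k)$ on convex functions. The complexity exponent is of order $1/\sigma_1$, however the free conjugate coefficient is chosen. For $\nu>3$ and sufficiently small $\sigma_1$, this order is shared by all deterministic first-order rules satisfying (4). For $\nu\le3/2$, a different rule recovers $O(1/\varepsilon)$.

Three questions remain open. (i) Let $\nu^*$ be the supremum of those $\nu$ for which, for every pair of Wolfe constants, some $\nu$-method has $N(\varepsilon)=O(1/\varepsilon)$. We have proved $3/2\le\nu^*\le3$, but we have not determined $\nu^*$. (ii) The lower bounds use the full freedom in (1). They do not cover the strong Wolfe conditions or a prescribed line search routine, and Theorem 3 does not cover randomized rules. (iii) Our upper and lower exponents agree in their order in $1/\sigma_1$, but the exact coefficient is unknown.
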